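# What Every Doubling Trick Must Lose with $K$ Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm tuned for a known horizon $T$ often satisfies both a worst-case regret bound of order $T^\gamma$ and a problem-dependent bound $c\log T$. Besson and Kaufmann (2018) showed that geometric doubling keeps the first bound but turns the second into $(\log T)^2$. We determine how far this can be improved for stochastic bandits with $K$ arms. For $K\ge3$, we construct a model in which *every* anytime algorithm that keeps the worst-case bound, even up to polylogarithmic factors, has regret at least $(K-2-o(1))\,c\log T\log\log T$ on one fixed problem. A doubling trick with stored rewards and random restarts attains this bound, with the same constant, for every base algorithm. A simpler trick, in which copies of the base algorithm vote, keeps all regret bounds at all times within a factor $O(K^2\log\log T)$. Finally, if the worst-case bound must be kept within a constant factor, then $(\log T)^{1+\varepsilon}$ is attainable for every $\varepsilon>0$, while $(\log T)^{1+o(1)}$ is not, even with three Gaussian arms.

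**Keywords:** Multi-Armed Bandits; Unknown Horizon; Black-Box Reductions; Lower Bounds.

## 1. Introduction

In a multi-armed bandit problem, an agent samples repeatedly from several unknown distributions and tries to collect as much reward as possible. Algorithms are easier to design when the number of rounds is known, but in use it rarely is. The standard remedy is the Doubling Trick (Auer et al., 1995), which restarts a fixed-horizon algorithm with longer and longer horizons. This paper asks how much of the resulting loss is due to the trick, and how much no method can avoid.

Formally, a *problem* $\nu$ consists of $K\ge2$ reward distributions with means $\mu_k\in[0,1]$ and gaps $\Delta_k=\max_l\mu_l-\mu_k$. A *model* is a set of problems. If $N_k(T)$ counts the pulls of arm $k$ in the first $T$ rounds, the regret of an algorithm $\mathcal B$ is
$$R_T(\mathcal B,\nu)=\sum_{k=1}^K\Delta_k\,\mathbb E_\nu[N_k(T)].$$
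A *base algorithm* is a family $\mathcal A=(\mathcal A_H)_{H\ge1}$ of possibly randomized algorithms, one for each horizon. We write
$$r_\nu(H)=R_H(\mathcal A_H,\nu),\qquad \bar r_\nu(T)=\max_{H\le T}r_\nu(H).$$
An *anytime* algorithm takes no horizon as input. A *conversion* turns each base algorithm into an anytime one.

Besson and Kaufmann (2018) analyzed two conversions. Geometric horizons $b^i$ conserve bounds of order $T^\gamma$, but turn a regret of order $\log T$ into $(\log T)^2$. Exponential horizons $a^{b^i}$ conserve $\log T$, but are only shown to turn $T^\gamma$ into $T^{b\gamma}$. They left open whether exponential horizons conserve both bounds, and expected a positive answer.

For unstructured rewards in $[0,1]$, the question has since been bypassed. The anytime KL-UCB-switch algorithm of Garivier et al. (2022) has regret at most $K-1+44\sqrt{KT}$, and $O(\log T)$ on each problem. This says nothing about a base algorithm that exploits structure to do better, or that handles other reward distributions.

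We give matching upper and lower bounds for arbitrary base algorithms, under three requirements.

1. **Polynomial bounds are kept up to polylogarithmic factors.** For $K\ge3$, the best possible guarantee for a bound $c\log T$ is $(K-2+o(1))\,c\log T\log\log T$ (Theorems 8 and 9).
2. **All bounds are kept within a common factor, at all times.** For every fixed $K\ge2$, the best factor is $\Theta(\log\log T)$ (Theorems 4 and 9, Proposition 11).
3. **A bound $T^\gamma$, with $\gamma<1/2$, is kept within a large constant $L$.** With three Gaussian arms, the best possible guarantee for a bound $\log T$ is $(\log T)^{1+\Theta(L^{-1/(1-\gamma)})}$ (Theorems 4 and 5).

The lower bounds hold for all anytime algorithms, including those designed with full knowledge of the model.

Section 2 introduces doubling with replay. Section 3 studies a conversion based on voting, and Section 4 one based on random restarts. The remaining proofs are in the appendix.

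## 2. Doubling Tricks with Replay

We view the rewards of arm $k$ as a *tape* $Y_{k,1},Y_{k,2},\dots$ of i.i.d. entries, where the $n$-th pull returns $Y_{k,n}$. The $K$ tapes are independent.

**Definition 1 (Replay).** A doubling trick with replay is a sequence of *phases*. Each phase reads the tapes from their first entries, without skipping any. It uses fresh randomness and no output of earlier phases. When a phase asks for $Y_{k,n}$:

- if arm $k$ has been pulled at least $n$ times, the stored reward is returned and no round elapses;
- otherwise arm $k$ is pulled, and the reward is stored and returned.

**Related work.** Serving a base algorithm from stored rewards is a known device, used for delayed feedback by Joulani et al. (2013) and for historical data by Banerjee et al. (2022). Our voting rule adapts the classical amplification of confidence by independent copies (Nemirovsky and Yudin, 1983). Balagopalan et al. (2026) give black-box conversions for the different task of best-arm identification. The use of random restarts to obtain an exponential tail from a bound on a mean is due to Alt et al. (1996).

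Knowing the horizon is known to improve the tail of the regret (Salomon and Audibert, 2011) and the constant in some adversarial games (Luo and Schapire, 2014). Iterated logarithms appear in the analysis of particular anytime algorithms (Lattimore, 2016). They also appear in lower bounds for sequential and adaptive testing (Farrell, 1964; Spokoiny, 1996), from which our Gaussian lower bound borrows the idea of many nearly independent scales.

**A regret decomposition.** Let $D_{i,k}$ be the number of distinct entries of tape $k$ read by phase $i$, and let $X_i=\sum_k\Delta_kD_{i,k}$.

**Lemma 2.** *If phase $I$ always reads at least $T$ distinct entries, then $N_k(T)\le\max_{i\le I}D_{i,k}$ for every $k$. Consequently,*
$$R_T\le\sum_k\Delta_k\,\mathbb E\Big[\max_{i\le I}D_{i,k}\Big]\le\sum_{i\le I}\mathbb E[X_i].$$

*Proof.* When phase $I$ ends, arm $k$ has been pulled exactly $\max_{i\le I}D_{i,k}$ times, and at least $T$ rounds have elapsed. ∎

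Replay thus replaces a sum over phases by a maximum. This alone is not enough, because the expected maximum of $m$ nonnegative variables can be of order $m$ times their common mean. We must also control the tails of the $D_{i,k}$.

We use the following observation throughout. Suppose that a procedure gives each entry to at most one run of $\mathcal A_H$, and chooses the recipient before looking at the entry. It then has the same law as if every run had private tapes. On private tapes, each run can be continued to its horizon, and these *completed runs* are i.i.d.

## 3. What a Quorum Can and Can't Do

Our first conversion serves a request for an arm only when enough copies of the base algorithm make it.

**Definition 3 (Quorum trick).** Let $(s_i)_{i\ge0}$ be non-decreasing integers with $s_0\ge2$. Phase $i$ starts $Ks_i$ independent copies of $\mathcal A_{2^i}$. It repeats the following *batch* until some copy has completed its $2^i$ steps.

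1. Choose an arm $k$ that at least $s_i$ copies currently request. One exists by the pigeonhole principle.
2. Choose $s_i$ of these copies and give them the next $s_i$ entries of tape $k$, one each. The other copies wait.

All ties are broken by smallest index.

### 3.1. Conserving All Regret Bounds with a Quorum

**Theorem 4.** *Let $\mathcal A'$ be the quorum trick applied to any base algorithm, and let $\nu$ be any problem.*

*(a) If $s_i=2+\lceil2\log(i+1)\rceil$, then for all $T\ge1$,*
$$R_T(\mathcal A',\nu)\le10K^2\big(3+2\log\log_2(2T)\big)\,\bar r_\nu(T).$$

*(b) If $s_i=s$ is constant, then for all $T\ge1$,*
$$R_T(\mathcal A',\nu)\le2eK^2s\,\big(\log_2(2T)\big)^{1/s}\,\bar r_\nu(T).$$
*If moreover $r_\nu(H)\le cH^\gamma$ for all $H$, with $0<\gamma<1$, then for $T\ge s$,*
$$R_T(\mathcal A',\nu)\le\frac{4^\gamma}{2^\gamma-1}\,Ks^{1-\gamma}\,c\,T^\gamma.$$

The conversion needs no information about the model or about the bounds that $\mathcal A$ satisfies. It never inspects a reward. Already with $s=2$, it conserves polynomial bounds and turns $\log T$ into $(\log T)^{3/2}$.

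### 3.2. A Regret Lower Bound with Gaussian Arms

A constant quorum leaves the factor $(\log T)^{1/s}$. The next result, proved in Appendix A.1, shows that such a factor is necessary.

**Theorem 5.** *Let $0<\gamma<1/2$. There are a model $\mathcal M$ with three unit-variance Gaussian arms, a problem $\nu^0\in\mathcal M$ and a base algorithm such that*
$$\sup_{\nu\in\mathcal M}r_\nu(H)=O(H^\gamma),\qquad r_{\nu^0}(H)=O(\log H),$$
*and the following holds for some $c_\gamma>0$. If $L\ge1$ and an anytime algorithm $\mathcal B$ satisfies $R_T(\mathcal B,\nu)\le LT^\gamma$ for all $\nu\in\mathcal M$ and all $T$, then for all large $T$,*
$$R_T(\mathcal B,\nu^0)\ge(\log T)^{1+c_\gamma L^{-1/(1-\gamma)}}.$$

On this model, Theorem 4(b) gives the exponent $1+1/s$ with $L=O(s^{1-\gamma})$. (For $T<s$, use $R_T\le T\le s^{1-\gamma}T^\gamma$.) The optimal exponent is therefore $1+\Theta(L^{-1/(1-\gamma)})$ as $L\to\infty$.

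### 3.3. Proof of Theorem 4

The main step is a polynomial tail bound whose exponent is the size of the quorum.

**Lemma 6.** *Consider a phase with quorum $s$ and horizon $H$. Let $B$ be its number of batches on arm $k$, and let $u$ be the expected number of pulls of arm $k$ by $\mathcal A_H$. For all $x>0$,*
$$\mathbb P(B\ge x)\le(eKu/x)^s.$$

*Proof.* Let $n=\lceil x\rceil$, and let $N^{(1)},\dots,N^{(Ks)}$ count the pulls of arm $k$ in the completed runs. They are independent, with mean $u$.

If $B\ge n$, the first $n$ batches on arm $k$ hand out $ns$ entries. Copy $j$ receives at most one per batch, hence at most $\min(N^{(j)},n)$ of them. Therefore
$$S:=\sum_{j=1}^{Ks}\min\big(N^{(j)}/n,\,1\big)\ge s.$$
The terms of $S$ are independent and lie in $[0,1]$, and $\mathbb E S\le Ksu/n$. Chernoff's bound $\mathbb P(S\ge s)\le(e\,\mathbb ES/s)^s$ gives the claim. ∎

A copy that finishes has taken part in $2^i$ batches, so phase $i$ reads at least $s_i2^i$ entries. Lemma 2 thus applies to $I=\min\{i:s_i2^i\ge T\}$. Since $s_i\ge2$, we have $2^I\le T$ and $I+1\le\log_2(2T)$.

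Fix an arm $k$. Let $U_k$ be the largest expected number of pulls of $k$ by $\mathcal A_H$ over $H\le T$, so that $\Delta_kU_k\le\bar r_\nu(T)$. If $U_k=0$, the arm is almost surely never requested in these phases. Otherwise, let $B_i$ be the number of batches on arm $k$ in phase $i$, and set $M=\max_{i\le I}B_i/(eKU_k)$. Lemmas 2 and 6 give
$$\mathbb E[N_k(T)]\le s_I\,eKU_k\,\mathbb E[M],\qquad\mathbb P(M\ge y)\le\sum_{i=0}^Iy^{-s_i}.$$

In case (a), for $y\ge e$ the sum is at most $y^{-2}\sum_{i\ge0}(i+1)^{-2}\le2y^{-2}$. Hence $\mathbb EM\le e+2/e$ and $\mathbb E[N_k(T)]\le10Ks_IU_k$. Multiply by $\Delta_k$, sum over $k$, and use $s_I\le3+2\log(I+1)$.

In case (b), put $m=I+1$. Then
$$\mathbb EM\le m^{1/s}+\int_{m^{1/s}}^\infty my^{-s}\,dy\le2m^{1/s},$$
which gives the first bound in the same way. For the second, the completed runs give $\mathbb E[X_i]\le Ks\,r_\nu(2^i)$. If $T\ge s$, then $2^I\le2T/s$, and so
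$$R_T\le Ksc\sum_{i=0}^I2^{i\gamma}\le\frac{4^\gamma}{2^\gamma-1}\,Ksc\,(T/s)^\gamma.\qquad∎$$

## 4. What Can Random Restarts Do?

We now allow a polylogarithmic loss on polynomial bounds, and identify the exact loss on logarithmic ones.

Assume that the reward distributions belong to a known uniformly integrable class $\mathcal D$. Examples are distributions on $[0,1]$, unit-variance Gaussians, and distributions with a given bound on a moment of order greater than one.

For such a class there is a sequence $\alpha(d)\to0$ such that the average of $d$ samples is within $\alpha(d)$ of its mean with probability at least $99/100$. Indeed, truncation at level $b$ bounds the expected error by $b/\sqrt d+2\sup_{\mathcal D}\mathbb E[|Y|\mathbf 1\{|Y|>b\}]$. It suffices to take $b=d^{1/4}$ and apply Markov's inequality.

**Definition 7 (Random-restart trick).** For $i\ge1$, let
$$d_i=2+\lfloor\sqrt{\log i}\rfloor,\qquad e_i=(2i+1)d_i,\qquad L_i=\log(i\,d_i^2).$$
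Phase $i$ proceeds as follows.

1. Read $e_i$ entries of each tape, in $2i+1$ groups of size $d_i$. Let $\hat\mu_k$ be the median of the group averages, and set
$$g_k=\max\big\{0,\ \max_l\hat\mu_l-\hat\mu_k-2\alpha(d_i)\big\}.$$
2. If only one arm has $g_k=0$, read $2^i$ more entries of its tape and end the phase.
3. Otherwise, perform the following *trial* for $a=i/d_i,\ 2i/d_i,\ \dots,\ id_i$ in turn.
   - Rewind every tape to position $e_i$, and run $\mathcal A_{2^i}$ on the subsequent entries.
   - Use a clock on which a pull of arm $k$ lasts $g_k$. The entry is read when the pull ends.
   - At each point of a fresh Poisson process of rate $1/a$ on this clock, discard the run and start a new one, without rewinding.
   - If a run is completed by clock time $aL_i$, end the phase. Otherwise the trial *fails*.
4. If all $d_i^2$ trials fail, run $\mathcal A_{2^i}$ to completion on entries not yet read in this phase.

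The clock measures estimated regret, so the restarts interrupt runs that are unusually costly.

### 4.1. An Exact Loss for Logarithmic Bounds

The following theorem is proved in Appendix A.2.

**Theorem 8.** *Let $\mathcal A'$ be the random-restart trick applied to any base algorithm, and let $\nu\in\mathcal D^K$.*

*(a) If $r_\nu(H)\le cH^\gamma$ for all $H$, with $0<\gamma<1$, then for $T\ge16$,*
$$R_T(\mathcal A',\nu)\le C_\gamma\,c\,T^\gamma(\log\log T)^2+CK(\log T)^3,$$
*where $C_\gamma$ depends only on $\gamma$ and $C$ is absolute.*

*(b) If $\limsup_H r_\nu(H)/\log H\le c$, then*
$$\limsup_{T\to\infty}\frac{R_T(\mathcal A',\nu)}{\log T\,\log\log T}\le(K-2)\,c.$$

The conversion is given neither $c$ nor $\gamma$.

### 4.2. A Matching Regret Lower Bound for All Anytime Algorithms

**Theorem 9.** *Let $K\ge3$ and $0<\gamma<1$. There are a $K$-armed model $\mathcal M$, a problem $\nu^0\in\mathcal M$ and a base algorithm with the following properties.*

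*(a) The rewards are uniformly integrable. If $\gamma<1/2$, they lie in $[0,1]$.*

*(b) For all $H$, we have $r_{\nu^0}(H)\le\log H$. Every $\nu\in\mathcal M$ satisfies $r_\nu(H)\le4\log H+\min\{H^\gamma,C_\nu\}$ for some finite $C_\nu$.*

*(c) If an anytime algorithm $\mathcal B$ satisfies $\sup_{\nu\in\mathcal M}R_T(\mathcal B,\nu)=O(T^\gamma(\log T)^\delta)$ for some $\delta\ge0$, then*
$$\liminf_{T\to\infty}\frac{R_T(\mathcal B,\nu^0)}{\log T\,\log\log T}\ge K-2.$$

Thus the constant in Theorem 8(b) is optimal. Also, no conversion can guarantee $R_T\le\ell(T)\,\bar r_\nu(T)$ on all problems with $\limsup_T\ell(T)/\log\log T<K-2$, even for rewards in $[0,1]$. The dependence on $T$ in Theorem 4(a) is therefore optimal. Appendix B proves the same order for $K=2$.

Exponential doubling conserves the bound $O(\log T)$ on $\nu^0$. By (c), it cannot conserve the bound $O(T^\gamma)$ on $\mathcal M$, and neither can any other conversion that conserves logarithmic bounds. This answers the question of Besson and Kaufmann in the negative.

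For $\gamma\ge1/2$, which includes the pair $(\sqrt T,\log T)$, our model has unbounded rewards. Some such feature is necessary, since with rewards in $[0,1]$ KL-UCB-switch would contradict (c).

### 4.3. Proof of Theorem 9

At each time scale, arms 1 and 2 may differ by an amount that cannot be detected in time by playing them. A rare digit in the reward of a costly arm reveals which is better. An algorithm that knows its horizon waits for one such digit. An anytime algorithm must wait for the digits of all scales.

**The model.** For $i\ge i_0$, let
$$n_i=e^{i(\log i)^2},\quad\theta_i=n_i^{\gamma-1},\quad M_i=\Big(\frac{n_{i+1}}{n_i}\Big)^\gamma,\quad p_i=\frac1{n_iM_i},\quad q_i=\frac1{4\log n_i},$$
and let $t_i=\lceil n_i\sqrt{M_i}\rceil$. Note that $\theta_i/p_i=n_{i+1}^\gamma$. Also $\log M_i\sim\gamma(\log i)^2$, so $M_i$ grows faster than any power of $i$, while $M_i=n_i^{o(1)}$. Choose $i_0\ge2$ so that $\theta_i\le1/6$, $p_i\le1/2$ and $t_i\le n_{i+1}$ for all $i\ge i_0$.

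In $\nu^0$, arms 1 and 2 are $\mathrm{Ber}(1/2)$. Each of the arms $3,\dots,K$, called *probes*, pays
$$\frac14+\sum_{i\ge i_0}\xi_i4^{-i}.$$
The digits $\xi_i\in\{-1,0,1\}$ are independent, with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=q_i/2$. The reward lies in $[1/6,1/3]$ and determines all its digits. We assign scale $i$ to the probe $k(i)=3+(i\bmod(K-2))$.

For $i\ge i_0$ and $\sigma\in\{1,2\}$, the problem $\nu^{i,\sigma}$ differs from $\nu^0$ in two ways. First, on probe $k(i)$, the digit $\xi_i$ equals $(-1)^\sigma$ with probability $q_i$ and is $0$ otherwise. Second, arm $3-\sigma$ has the law
$$\lambda_i=\begin{cases}(1-p_i)\,\mathrm{Ber}\big(\tfrac12-\tfrac{\theta_i}{1-p_i}\big)+p_i\,\mathrm{Dirac}\big(\tfrac12\big)&\text{if }\gamma<1/2,\\[4pt](1-p_i)\,\mathrm{Ber}\big(\tfrac12\big)+p_i\,\mathrm{Dirac}\big(\tfrac12-n_{i+1}^\gamma\big)&\text{if }\gamma\ge1/2.\end{cases}$$
This law has mean $1/2-\theta_i$, and produces a value outside $\{0,1\}$ with probability $p_i$. Arm $\sigma$ is optimal, and every other arm has gap at least $\theta_i$.

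Let $\mathcal M$ consist of $\nu^0$ and all the $\nu^{i,\sigma}$, with laws $\mathbb P_0$ and $\mathbb P_{i,\sigma}$. When $\gamma\ge1/2$, the large atom of $\lambda_i$ contributes at most $\theta_i\to0$ to its first absolute moment. This proves (a).

**The base algorithm.** If $H<n_{i_0}$, then $\mathcal A_H$ always plays arm 1. Otherwise, let $J$ be the largest index with $n_J\le H$. The algorithm pulls $k(J)$ until it sees $\xi_J\ne0$. It then plays arm 1 if $\xi_J=-1$ and arm 2 if $\xi_J=1$. If this arm ever pays a value outside $\{0,1\}$, it switches to the other one for good.

In every problem, the expected number of probe pulls is at most $1/q_J\le4\log H$. Under $\nu^0$ each costs $1/4$, so $r_{\nu^0}(H)\le\log H$.

Under $\nu^{i,\sigma}$, the expected cost of arm $3-\sigma$ is always at most $\theta_i/p_i=n_{i+1}^\gamma$. It is also at most $H^\gamma$:

- if $H<n_i$, it is at most $\theta_iH\le H^\gamma$;
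- if $n_i\le H<n_{i+1}$, the digit identifies $\sigma$ and the cost is zero;
- if $H\ge n_{i+1}$, then $n_{i+1}^\gamma\le H^\gamma$.

This proves (b).

**An anytime algorithm must see every digit.** Let $\mathcal B$ be as in (c), and let $G_i=\{N_1(t_i)\ge t_i/2\}$. The event $G_i$ costs at least $\theta_it_i/2$ under $\nu^{i,2}$, and so does its complement under $\nu^{i,1}$. Hence
$$\beta_i:=\mathbb P_{i,2}(G_i)+\mathbb P_{i,1}(G_i^c)=O\Big(\frac{t_i^\gamma(\log t_i)^\delta}{\theta_it_i}\Big)=O\big(i^{2\delta}M_i^{-(1-\gamma)/2}\big).$$

Let $\tau_i$ be the total variation distance between $t_i$ samples of $\lambda_i$ and $t_i$ samples of $\mathrm{Ber}(1/2)$. If $\gamma\ge1/2$, then $\tau_i\le t_ip_i\le2M_i^{-1/2}$. If $\gamma<1/2$, Pinsker's inequality adds a term $3\theta_i\sqrt{t_i}=n_i^{\gamma-1/2+o(1)}$. Thus both $(\beta_i)$ and $(\tau_i)$ are summable.

Let $E_i$ be the event that no pull of $k(i)$ in the first $t_i$ rounds has $\xi_i\ne0$. Let $F$ be any event determined by these rounds. Pass from $\nu^0$ to $\nu^{i,\sigma}$ in two steps. Changing the probe leaves the probability of $E_i\cap F$ unchanged, because the two laws of the probe agree on $\{\xi_i=0\}$. Changing arm $3-\sigma$ then alters it by at most $\tau_i$. Therefore
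$$\mathbb P_0(E_i\cap F)\le\mathbb P_{i,\sigma}(F)+\tau_i.$$
Applying this with $(F,\sigma)=(G_i,2)$ and $(G_i^c,1)$ gives $\mathbb P_0(E_i)\le\beta_i+2\tau_i$, so
$$\sum_i\mathbb P_0(E_i)<\infty.\tag{1}$$

**The cost of seeing them.** Let $W_i$ be the position of the first entry of tape $k(i)$ with $\xi_i\ne0$. Under $\mathbb P_0$, the $W_i$ are independent geometric variables with parameters $q_i$. Outside $E_i$, we have $N_{k(i)}(t_i)\ge W_i$.

Fix $\eta\in(0,1)$, and let $I$ be the largest index with $t_I\le T$. Then $\log n_I\sim\log T$ and $\log I\sim\log\log T$. For a probe $k$, the set
$$S_k=\{i:(1-\eta)I\le i\le I,\ k(i)=k\}$$
has at least $\eta I/K$ elements when $T$ is large. Put $q=q_{\lceil(1-\eta)I\rceil}$ and
$$w=\Big\lfloor\frac{(1-\eta)\log I}{q}\Big\rfloor\sim4(1-\eta)^2\log T\log\log T.$$
For $i\in S_k$, we have $\mathbb P_0(W_i>w)\ge(1-q)^w=I^{-(1-\eta)+o(1)}$. By independence and (1),
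$$\mathbb P_0\big(N_k(T)\le w\big)\le\exp\big(-|S_k|\,I^{-(1-\eta)+o(1)}\big)+\sum_{i\ge(1-\eta)I}\mathbb P_0(E_i)\longrightarrow0.$$
Each of the $K-2$ probes has gap $1/4$, so $R_T(\mathcal B,\nu^0)\ge(K-2)(1-o(1))\,w/4$. Letting $\eta\to0$ proves (c). ∎

## 5. Conclusion

With a fixed number of stochastic arms, the factor $\log T$ lost by geometric doubling can be reduced to $\log\log T$, and no further. The table collects the results, with $K$ fixed in the $O(\cdot)$ terms.

| Conversion | A bound $T^\gamma$ becomes | A bound $\log T$ becomes |
|---|---|---|
| Geometric (Besson and Kaufmann) | $O(T^\gamma)$ | $\Theta((\log T)^2)$ |
| Exponential (Besson and Kaufmann) | $O(T^{b\gamma})$ | $O(\log T)$ |
| Constant quorum (Theorem 4) | $O(s^{1-\gamma}T^\gamma)$ | $O(s(\log T)^{1+1/s})$ |
| Growing quorum (Theorem 4) | $O(T^\gamma\log\log T)$ | $O(\log T\log\log T)$ |
| Random restarts (Theorem 8) | $O(T^\gamma(\log\log T)^2)$ | $\le(K-2+o(1))\log T\log\log T$ |
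| Any (Theorem 5) | if $\le LT^\gamma$ | then $\ge(\log T)^{1+c_\gamma L^{-1/(1-\gamma)}}$ |
| Any (Theorem 9) | if $O(T^\gamma(\log T)^\delta)$ | then $\ge(K-2-o(1))\log T\log\log T$ |

Two questions remain open. The constant $K-2$ is asymptotic for each fixed problem. For a loss that holds uniformly over problems and times, the coefficient of $\log\log T$ lies between orders $K$ and $K^2$, and we have not closed this gap. Also, our lower bounds use models built for the purpose, and we do not know whether a standard structured model exhibits the same loss.

## References

- H. Alt, L. Guibas, K. Mehlhorn, R. Karp and A. Wigderson. A method for obtaining randomized algorithms with small tail probabilities. *Algorithmica*, 16:543–547, 1996.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. Gambling in a rigged casino: the adversarial multi-armed bandit problem. *FOCS*, 1995.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
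- S. Banerjee, S. Sinclair, M. Tambe, L. Xu and C. L. Yu. Artificial Replay: a meta-algorithm for harnessing historical data in bandits. arXiv:2210.00025, 2022.
- L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 23, 2022.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- T. Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.
- H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. *ICML*, 2014.
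- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Salomon and J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506, 2011.
- V. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24, 1996.

## Appendix A. Deferred Proofs

The parameters in each proof are local to it.

### A.1. Proof of Theorem 5, "A Regret Lower Bound with Gaussian Arms"

**The model.** Let $v(i)$ be one plus the exponent of $2$ in the factorization of $i$. Each value $v\ge1$ is taken on an arithmetic progression of density $2^{-v}$. Set
$$n_i=2^{i^2},\quad x_i=i^{1/v(i)},\quad\theta_i=n_i^{\gamma-1},\quad\varepsilon_i^2=\frac{16(1+\log x_i)}{n_i},\quad\eta_i^2=\frac1{i^2x_i}.$$
Since $\gamma<1/2$, we have $\theta_i\le\varepsilon_i$. Choose $i_0$ so that $\varepsilon_i,\eta_i\le1/4$ for $i\ge i_0$.

The means in $\nu^0$ are $(1/2,1/2,1/4)$. For $i\ge i_0$ and $\sigma\in\{1,2\}$, the means in $\nu^{i,\sigma}$ are
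$$\mu_\sigma=\tfrac12+\varepsilon_i+\theta_i,\qquad\mu_{3-\sigma}=\tfrac12+\varepsilon_i,\qquad\mu_3=\tfrac14+(-1)^\sigma\eta_i.$$
These problems form $\mathcal M$.

**The base algorithm.** If $H<n_{i_0}$, it plays arm 1. This costs nothing on $\nu^0$ and at most $\theta_iH\le H^\gamma$ on $\nu^{i,\sigma}$.

Otherwise, let $J$ be the largest index with $n_J\le H$, so that $J^2\le\log_2H<4J^2$. The algorithm keeps a favorite arm, initially arm 1. Until time runs out, it executes blocks $j=0,1,\dots$ as follows.

1. Play the favorite $2^j$ times. Let $Z_j=2^{-j/2}\sum(Y-\tfrac12)$, summing over the rewards $Y$ received.
2. Pull arm 3 exactly $m_j=\lceil\min\{w_je^{Z_j^2/4},\,8J^5\}\rceil$ times, where $w_j=1+J^22^{-|j-J^2|}$.
3. Make arm 2 the favorite if the average of these $m_j$ rewards exceeds $1/4$, and arm 1 otherwise.

Only blocks with $2^j\le H$ are started, and there are $O(J^2)$ of them. Under $\nu^0$, $Z_j$ is standard Gaussian, so $\mathbb Ee^{Z_j^2/4}=\sqrt2$. The regret is at most $\sum_j(1+\sqrt2\,w_j)=O(J^2)=O(\log H)$.

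Under $\nu^{i,\sigma}$, arm 3 costs $O(J^7)=O(H^\gamma)$. If $i>J$, arm $3-\sigma$ costs at most $\theta_iH\le H^\gamma$.

Suppose now that $i\le J$. Put $u_0=1$ if $i=J$ and $u_0=i$ if $i<J$, and consider a block with $u:=2^j/n_i\ge u_0$. Given the past, $Z_j$ has unit variance and mean at least $4\sqrt{u(1+\log x_i)}$. With probability at least $1-e^{-2u}$, it exceeds half this value. In that case $e^{Z_j^2/4}\ge e^ux_i$, and
$$w_je^{Z_j^2/4}\eta_i^2\ge w_je^u/i^2\ge e^u/u^2\ge u/6.$$
The middle inequality uses $w_j\ge J^2/u$ when $i=J$, and $u\ge i$ when $i<J$. Moreover, $8J^5\eta_i^2\ge8J^2\ge2\log H$.

Given $m_j$, step 3 errs with probability at most $e^{-m_j\eta_i^2/2}$. The next favorite is therefore wrong with probability at most $e^{-2u}+e^{-u/12}+1/H$. The expected number of pulls of arm $3-\sigma$ is thus at most
$$4u_0n_i+\sum_{u\in\{1,2,4,\dots\}}2un_i\big(e^{-2u}+e^{-u/12}\big)+2=O(u_0n_i).$$
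They cost $O(u_0n_i^\gamma)$. This is $O(H^\gamma)$ in both cases, because $i\,n_i^\gamma=O(n_{i+1}^\gamma)$. All constants depend only on $\gamma$.

**Arm 3 is needed at each scale.** Let $\mathcal B$ be as in the theorem. Put
$$\lambda=\lceil(16L)^{1/(1-\gamma)}\rceil,\qquad t_i=\lambda n_i,\qquad v=256\lambda,$$
and let $G_i=\{N_1(t_i)\ge t_i/2\}$. Every suboptimal arm of $\nu^{i,\sigma}$ has gap at least $\theta_i$, so
$$\max\big\{\mathbb P_{i,2}(G_i),\ \mathbb P_{i,1}(G_i^c)\big\}\le\frac{2Lt_i^\gamma}{\theta_it_i}=2L\lambda^{\gamma-1}\le\frac18.$$

For large $T$, let $I$ be the largest index with $t_I\le T$, so that $I^2\sim\log_2T$. Let
$$S=\{i\in[I/2,I]:v(i)=v\},\qquad h=\big\lfloor(I/2)^{2+1/v}/16\big\rfloor.$$
Then $|S|\sim2^{-v-1}I$, and $h\eta_i^2\le1/16$ for $i\in S$.

Fix $i\in S$. Let $\mathcal F_i$ be generated by the internal randomness of $\mathcal B$, the first $t_i$ entries of tapes 1 and 2, and the first $h$ entries of tape 3. Both $E_i=\{N_3(t_i)\ge h\}$ and $G_i\setminus E_i$ belong to $\mathcal F_i$.

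On $\mathcal F_i$, the Kullback–Leibler divergence between $\mathbb P_{i,1}$ and $\mathbb P_{i,2}$ is
$$t_i\theta_i^2+2h\eta_i^2\le\lambda n_i^{2\gamma-1}+\tfrac18\le\tfrac14$$
for large $T$. By Pinsker's inequality, $\mathbb P_{i,1}(G_i\setminus E_i)\le1/8+1/2$. Since $\mathbb P_{i,1}(G_i)\ge7/8$, we obtain $\mathbb P_{i,1}(E_i)\ge1/4$.

**Transfer to $\nu^0$.** Let $\Lambda_i$ be the likelihood ratio of $\mathbb P_{i,1}$ to $\mathbb P_0$ on $\mathcal F_i$. For Gaussian shifts, $\mathbb E_0[\Lambda_i\Lambda_{i'}]$ is the exponential of the inner product of the two shift vectors. For $i\le i'$ in $S$, this gives
$$\log\mathbb E_0[\Lambda_i\Lambda_{i'}]\le8t_i\varepsilon_i\varepsilon_{i'}+\tfrac1{16}\le\big(128\lambda+\tfrac12\log I\big)\sqrt{n_i/n_{i'}}+\tfrac1{16}.$$
The diagonal terms $\mathbb E_0[\Lambda_i^2]$ are therefore $O(\sqrt I)$. Off the diagonal, $\sqrt{n_i/n_{i'}}\le2^{-I/2}$, so the terms are at most $e^{1/16}+o(1)$.

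The average $\bar\Lambda=|S|^{-1}\sum_{i\in S}\Lambda_i$ thus satisfies $\mathbb E_0[\bar\Lambda^2]\le2$ for large $T$. The event $E=\{N_3(T)\ge h\}$ contains every $E_i$, so by the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb E_0[\bar\Lambda\mathbf 1_E]\le\sqrt{2\,\mathbb P_0(E)}.$$
Hence $R_T(\mathcal B,\nu^0)\ge h/128=\Omega\big((\log T)^{1+1/(512\lambda)}\big)$. The theorem follows from the definition of $\lambda$. ∎

### A.2. Proof of Theorem 8, "An Exact Loss for Logarithmic Bounds"

We first prove the form of the restart bound of Alt et al. (1996) that we need.

**Lemma 10.** *Suppose that runs have i.i.d. durations of mean at most $z$, and are restarted at the points of an independent Poisson process of rate $1/a$, where $a>z$. The probability that no run is completed by time $t$ is at most $e^{-t/a}/(1-z/a)$.*

*Proof.* The event of having exactly $n$ points in $[0,t]$, with successive spacings $y_1,\dots,y_n$, has density $a^{-n}e^{-t/a}$. Failure requires the $j$-th duration to be at least $y_j$ for each $j\le n$. If $Z$ denotes a duration, the probability of failure is therefore at most
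$$e^{-t/a}\sum_{n\ge0}a^{-n}\Big(\int_0^\infty\mathbb P(Z\ge y)\,dy\Big)^n\le e^{-t/a}\sum_{n\ge0}(z/a)^n.\qquad∎$$

Phase $i$ reads at least $2^i$ distinct entries, so Lemma 2 applies with $I=\lceil\log_2T\rceil$.

Let $\Gamma_i$ be the event that $|\hat\mu_k-\mu_k|\le\alpha(d_i)$ for all $k$. An inaccurate median requires $i+1$ inaccurate groups, so
$$\mathbb P(\Gamma_i^c)\le K\binom{2i+1}{i+1}100^{-(i+1)}\le K\,25^{-i}.$$
On $\Gamma_i$, we have
$$\Delta_k-4\alpha(d_i)\le g_k\le\Delta_k\quad\text{for all }k.\tag{2}$$
In particular, on $\Gamma_i$, step 2 can only select an optimal arm.

**Proof of (a).** For the analysis, define all $d_i^2$ trials, whether or not they are executed. Given step 1, the completed runs within each trial are i.i.d. and independent of its Poisson process. The number of runs is at most one plus a Poisson variable of mean $L_i$. The run in step 4 uses fresh entries. Therefore
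$$\mathbb E[X_i\mid\text{step 1}]\le Ke_i+2^i\mathbf 1_{\Gamma_i^c}+\big(d_i^2(1+L_i)+1\big)\,r_\nu(2^i).\tag{3}$$
Take expectations and sum over $i\le I$. The first two terms contribute $O(K(\log T)^3)$. For the last, we have $d_I^2(1+L_I)=O((\log\log T)^2)$, and $\sum_{i\le I}r_\nu(2^i)\le4^\gamma cT^\gamma/(2^\gamma-1)$. This proves (a).

**Proof of (b).** Fix $\nu$ and $\eta>0$. The implicit constants below may depend on them and on $\mathcal A$. Put $z_i=(c+\eta)\,i\log2$, and let $a_i$ be the smallest trial parameter of phase $i$ that is at least $(1+\eta)z_i$.

Since $d_i\to\infty$, there is an $i_1$ such that the following hold for $i\ge i_1$:

- $a_i$ exists, and $a_i=(1+\eta+o(1))z_i$;
- $r_\nu(2^i)\le z_i$;
- on $\Gamma_i$, $\Delta_k\le(1+\eta)g_k$ for all $k$, by (2).

The phases before $i_1$ contribute $O(1)$, by (3). Call a phase $i\ge i_1$ *clean* if $\Gamma_i$ holds and the phase ends either in step 2 or in a trial with $a\le a_i$. By Lemma 2,
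$$R_T\le O(1)+\mathbb E\Big[\sum_k\Delta_k\max_{\substack{i\le I\\ i\text{ clean}}}D_{i,k}\Big]+\sum_{i=i_1}^I\mathbb E\big[X_i\mathbf 1\{i\text{ not clean}\}\big],\tag{4}$$
where an empty maximum is zero.

*Clean phases.* If $\nu$ has a unique optimal arm, a clean phase ends in step 2, and $D_{i,k}=e_i$ for every suboptimal $k$.

Otherwise, there are at most $K-2$ suboptimal arms. A trial with parameter $a$ reads at most $aL_i/g_k$ entries of such an arm $k$. All trials start from position $e_i$, so a clean phase satisfies
$$\Delta_kD_{i,k}\le e_i+(1+\eta)a_iL_i.$$
We have $e_I=o(I\log I)$ and $L_I\sim\log I$. In both cases, the middle term of (4) is therefore at most
$$\big((K-2)(1+\eta)^2(c+\eta)+o(1)\big)\log T\log\log T.$$

*Other phases.* By (3) and the bound on $\mathbb P(\Gamma_i^c)$, we have $\sum_i\mathbb E[X_i\mathbf 1_{\Gamma_i^c}]<\infty$.

Now condition on step 1 and suppose that $\Gamma_i$ holds. By (2), the expected clock duration of a completed run is at most $r_\nu(2^i)\le a_i/(1+\eta)$. A phase that is not clean must fail the trial $a_i$. By Lemma 10, this has probability at most
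$$\frac{1+\eta}{\eta}\,e^{-L_i}=O\Big(\frac1{i\,d_i^2}\Big).$$
In that event, steps 1 and 3 contribute at most $K(e_i+(1+\eta)\,id_iL_i)$ to $X_i$. Step 4 uses fresh entries, so its conditional expected cost is at most $z_i$. Thus
$$\mathbb E\big[X_i\mathbf 1_{\Gamma_i}\mathbf 1\{i\text{ not clean}\}\big]=O(L_i/d_i)=O\big(\sqrt{\log i}\big).$$
The last sum in (4) is $O(I\sqrt{\log I})=o(\log T\log\log T)$. Letting $\eta\to0$ proves (b). ∎

## Appendix B. A Regret Lower Bound with Two Arms

For $K=2$, Theorem 8(b) gives a loss $o(\log\log T)$ on each fixed problem. A loss that is uniform over problems must still be of order $\log\log T$.

**Proposition 11.** *Let $K=2$, let $T$ be large, and put $\ell=\frac15\log\log T$. There is a base algorithm such that no anytime algorithm $\mathcal B$ satisfies $R_t(\mathcal B,\nu)\le\ell\,\bar r_\nu(t)$ for all $t\le T$ and all $\nu$ with rewards in $[0,1]$.*

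*Proof.* Let $m=\lfloor\sqrt{\log T}\rfloor$, $\eta=m^{-3}$ and $n_i=m^{4i}$. For large $T$, we have $n_{m+1}\le T$.

Arm 1 always pays $1/2$. Arm 2 pays
$$\frac14+\frac V2+\sum_{i=1}^m\xi_i4^{-i-1},$$
with independent components that can be recovered from the reward. In $\nu^0$, $V\sim\mathrm{Ber}(1/2-2\eta)$, and each $\xi_i\in\{-1,0,1\}$ is symmetric and nonzero with probability $\eta$. In $\nu^i$, for $1\le i\le m$, we instead take $V\sim\mathrm{Ber}(1/2+2\eta)$ and $\xi_i=0$. The gap is always $\eta$. Arm 1 is optimal in $\nu^0$, and arm 2 is optimal in each $\nu^i$.

For $n_i\le H<n_{i+1}$ with $1\le i\le m$, the algorithm $\mathcal A_H$ plays arm 2 until it sees $\xi_i\ne0$, and then plays arm 1. For all other $H$ it plays arm 1. Hence $\bar r_{\nu^0}(T)\le1$ and $\bar r_{\nu^i}(n_{i+1}-1)\le\eta n_i$.

Suppose that $\mathcal B$ has the stated guarantee. Let $w=\lfloor(\log m)/(2\eta)\rfloor$ and $F=\{N_2(T)<w\}$. Under $\nu^i$, the event $F$ costs at least $\eta n_{i+1}/2$ by time $n_{i+1}-1$. So $\mathbb P_i(F)\le2\ell m^{-4}$.

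Let $E_i$ be the event that $\xi_i=0$ in the first $w$ entries of tape 2. The event $F$ is determined by these entries and the randomness of $\mathcal B$. Erasing the digit $\xi_i$ leaves these entries unchanged on $E_i$. Changing the law of $V$ alters their joint law by $O(\eta\sqrt w)$ in total variation. Therefore
$$\mathbb P_0(F\cap E_i)\le2\ell m^{-4}+O(\eta\sqrt w)=o(1/m).$$
Under $\mathbb P_0$, the $m$ events $E_i$ are independent, each of probability $(1-\eta)^w=m^{-1/2+o(1)}$. At least one occurs with probability tending to one, so $\mathbb P_0(F)\to0$. It follows that
$$R_T(\mathcal B,\nu^0)\ge(1-o(1))\,\eta w=\big(\tfrac14-o(1)\big)\log\log T>\ell,$$
a contradiction. ∎
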